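# A cube-root law for quantum restricted Boltzmann machines and 2-local ground states

Claude

*Autonomous unpublished manuscript*

> The 2-local quantum restricted Boltzmann machine (2L-QRBM) was proposed as a universal representation of quantum computations. We determine how small such a representation can be when auxiliary qubits are allowed. At fixed error at most $1/10$, every $n$-qubit state is represented by a machine with $O(2^{n/3})$ nodes, even without couplings inside either layer. It is also represented by the ground state of a 2-local Hamiltonian on $O(2^{n/3})$ qubits. For circuits of $L$ gates, with $n\le L\le 2^n$ and error $1/L$, the corresponding size is $O(n+(L\log L)^{1/3})$, using couplings between visible nodes. These sizes are optimal for unique ground states with arbitrary real weights, and for machines whose post-selection probability is at least doubly exponentially small in their size. The constructions use weights exponential in the size. For circuits with polynomially bounded weights, the optimal machine has $\Theta(n+\sqrt L)$ nodes, and we determine the trade-off between the two regimes.

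A neural-network wave function describes exponentially many amplitudes through the weights of a small network [1]. Much is known about which states have networks of polynomial size. Gao and Duan [2] showed that deep Boltzmann machines with complex weights represent the outputs of quantum circuits efficiently, while restricted ones do not unless the polynomial hierarchy collapses. Reinhart and De les Coves [3] recently extended such separations to general classical spin models.

Wu, Wei, Qin, Wen and Gao [4] introduced the 2L-QRBM and asked where the limit of its representational power lies. Their argument for universality encodes a circuit in a ground state [5], simplifies the Hamiltonian with perturbative gadgets [6–8], and reaches the ground state by imaginary-time evolution. This spends at least one auxiliary node per gate.

The most economical circuit encoding that we know is due to Chia, Hasegawa, Le Gall and Shen [9]. It puts an $L$-gate verification circuit into a $(d+1)$-local Hamiltonian on $n+O(L^{1/d})$ qubits, which is still linear in $L$ at locality two. Since $S$ nodes carry $O(S^2)$ weights, one might expect a square root to be the limit of any improvement. Indeed, exactly representing a real function of $n$ bits by minimizing a quadratic one takes $\Theta(2^{n/2})$ auxiliary bits in the worst case [10].

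In this paper we show that approximation goes beyond the square root. (1) With weights $2^{O(S)}$, a machine or a 2-local ground state of size $S$ can store and coherently read $\Theta(S^3)$ bits. (2) This is optimal for unique ground states with any weights, and for machines under a weak condition on their post-selection probability. Our constructions use $O(n)$ auxiliary qubits even for short circuits, so they do not give the $n+o(n)$ encoding sought in [9]. No proof below depends on the arguments of [4].

## Results

**The model and its size.** A 2L-QRBM with $N$ visible and $M$ hidden nodes is given by

$$\mathcal H_{RBM}=\sum_{i\le N}\sum_{s\in\{x,y,z\}}b_i^s\sigma_i^s+\sum_{i<i'\le N}\sum_{s}K^s_{ii'}\sigma_i^s\sigma_{i'}^s+\sum_{j\le M}m_jZ_{N+j}+\sum_{i,j}W_{ij}Z_iZ_{N+j}.\tag{1}$$

Its *weights* are the real coefficients in (1), and its *size* is $S=N+M$. Bounds on weights refer to absolute values. Its *trial state* is the normalization of

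$$\Phi=\langle+|^{\otimes M}e^{\mathcal H_{RBM}}|+\rangle^{\otimes S}.$$

Its *success probability* is $p=\|\Phi\|^2/\|e^{\mathcal H_{RBM}}\|^2$. This is the probability of obtaining the trial state when the rescaled exponential is applied as a measurement operator and the hidden nodes are post-selected. Projecting $\Phi$ onto $|+\rangle^{\otimes N}$ shows that

$$p\ge e^{-4\|\mathcal H_{RBM}\|}.\tag{2}$$

The machine is *bipartite* if every $K^s_{ii'}$ vanishes. An *XYZ Hamiltonian* consists of the first two sums in (1), up to an additive constant. It is the "simplified Hamiltonian" of [4].

A state *represents* an $n$-qubit target $\alpha$ if its first $n$ qubits are within trace distance $\epsilon$ of $\alpha$. It does so *cleanly* if the whole state is within $\epsilon$ of $\alpha$ tensored with a product state. Our constructions are clean, and our lower bounds do not assume this.

We consider two settings, with $n\ge2$.

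- **(C)** The targets are the outputs, on input $|0^n\rangle$, of circuits with at most $L$ arbitrary one- and two-qubit gates. Here $n\le L\le2^n$ and $\epsilon\le1/L$.
- **(A)** The targets are all pure $n$-qubit states. Here we put $L=2^n$.

In both settings we assume $2^{-\sqrt L}\le\epsilon\le1/10$ and write

$$\mathcal I=L\log(1/\epsilon).$$

Logarithms are binary.

**The optimal size of a universal machine.**

**Theorem 1.** *Fix a sufficiently large constant $c_0$. In either setting, the least size that suffices to represent every target is:*

1. *$\Theta(n+\mathcal I^{1/3})$ for unique ground states of 2-local qubit Hamiltonians with arbitrary real weights;*
2. *$\Theta(n+\mathcal I^{1/3})$ for 2L-QRBMs with arbitrary real weights and $p\ge2^{-2^{c_0S}}$;*
3. *$\Theta(n+\sqrt{\mathcal I/\kappa})$ for 2L-QRBMs, and for 2-local Hamiltonians with a unique ground state and gap at least $1$, when the weights are at most $2^{c_0\kappa}$ and $\log(L/\epsilon)\le\kappa\le\mathcal I^{1/3}$.*

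*XYZ Hamiltonians attain the ground-state bounds. In setting (A), bipartite machines attain the bounds for 2L-QRBMs.*

This follows from Theorems 2–4 in Methods. At fixed error, $O(2^{2n/3})$ real parameters therefore suffice to approximate a state space of dimension $2^{n+1}-2$.

**Where the third power comes from.** We arrange the description of the target as an $A\times A$ table of words with about $\kappa$ bits each. A cubic penalty forces a memory register to contain the addressed word. The penalty has many monomials, but it is a sum of only $O(A+\kappa)$ cubes of affine forms. One spin in a strong transverse field supplies an entire cube, however many variables the form involves. Thus $O(A+\kappa)$ nodes give access to $A^2\kappa$ bits, and the best choice is $A\approx\kappa$.

For ground states, a cyclic clock runs one short interpreter repeatedly, fetching each instruction from the table. For bipartite machines, the table holds the amplitudes themselves. The lower bound counts sign patterns of polynomials of degree $2^{O(S)}$ in $O(S^2)$ variables.

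Several ingredients have precedents. Square-root savings from splitting an address appear in [10, 11]. Extracting many bits from one weight is familiar for feedforward networks [12], and is done by phase estimation for Hamiltonians in [13, 14]. Non-unitary and weighted history states appear in [15, 16], and random flattening of amplitudes in [17]. Our mediators are variants of those in [6–8], and the counting method is that of [18, 19]. The new step is to make all $\Theta(S^2)$ long words coherently accessible with only $O(S)$ qubits and pairwise interactions.

## Discussion

The cost of the universality construction of [4] can be lowered from linear in the number of gates to a square root with polynomial weights. With exponential weights it can be lowered to the cube root of the description length. Part 3 of Theorem 1 shows that the large weights are necessary for machines of size $O(\mathcal I^{1/3})$.

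These are statements about representation. They do not give efficient training or preparation, and our machines may have exponentially small success probability.

One case remains open. The cube-root lower bound is unconditional for unique ground states, but for trial states it assumes $p\ge2^{-2^{O(S)}}$. By (2), machines that evade it would need weights beyond $2^{O(S)}$ as well as a still smaller success probability. We have not excluded such machines.

## Methods

**Conventions.** Fix $\kappa\ge\log(L/\epsilon)$. A quantity is *moderate* if it is bounded by $2^{O(\kappa)}$ with an absolute implied constant. Thus $n$, $L$, $1/\epsilon$ and fixed polynomials in moderate quantities are moderate. Put

$$S_\kappa=\begin{cases}n+\kappa+\sqrt{\mathcal I/\kappa}&\text{in (C)},\\ n^2+\kappa+\sqrt{\mathcal I/\kappa}&\text{in (A)}.\end{cases}$$

If $\|\psi-\psi'\|\le\eta\|\psi\|$ with $\eta<1$, the normalized vectors are within trace distance $\eta$. We identify a bit with the projector $|1\rangle\langle1|$, and write $\mathsf H$ for the $n$-qubit Hadamard transform.

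**Tables, cubes and flat amplitudes.** Both constructions use the following three lemmas.

**Lemma 1.1.** *Let $z_0,\dots,z_{T-1}$ be $k$-bit integers, with $k=O(\kappa)$ and $T$ moderate. After padding the list with zeros, there is a polynomial $\mathcal P$ in $O(\kappa+\sqrt{Tk/\kappa})$ address bits and $O(\kappa)$ memory bits with these properties.*

- *It takes nonnegative integer values.*
- *It has exactly one zero for each index $j$, and no others. At that zero the address encodes $j$, and a designated part $z$ of the memory equals $z_j$.*
- *It is a sum of $O(\kappa+\sqrt{Tk/\kappa})$ products of at most three affine forms with moderate coefficients.*

**Proof.** Put $C=\lceil\kappa/k\rceil$ and $A=\lceil\sqrt{T/C}\rceil$, and pad the list to length $A^2C$. Write $j=(aA+b)C+c$ with $0\le a,b<A$ and $0\le c<C$. Define the words

$$\omega_{ab}=\sum_c2^{kc}z_{(aA+b)C+c}<2^{\kappa+k}.$$

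The address consists of $u,v\in\{0,1\}^A$ and $w\in\{0,1\}^C$. The memory consists of $k$-bit integers $y_0,\dots,y_{C-1},z$. Set

$$\begin{aligned}\mathcal P={}&\Big(\sum_a u_a-1\Big)^2+\Big(\sum_b v_b-1\Big)^2+\Big(\sum_c w_c-1\Big)^2\\&+\sum_au_a\Big(\sum_c2^{kc}y_c-\sum_b\omega_{ab}v_b\Big)^2+\sum_cw_c(z-y_c)^2.\end{aligned}\tag{3}$$

The first line vanishes exactly when each of $u,v,w$ contains a single one, at positions $a,b,c$. The next sum then forces the $y$'s to be the base-$2^k$ digits of $\omega_{ab}$. The last sum forces $z=y_c=z_j$. ∎

For commuting $F_1,F_2,F_3$ we have

$$24F_1F_2F_3=\sum_{s,s'=\pm1}ss'(F_1+sF_2+s'F_3)^3.\tag{4}$$

Any real multiple of such a product is therefore a sum of four cubes of real linear combinations of the $F_i$.

**Lemma 1.2.** *For $t\ge1$ and real $\lambda$, let*

$$\mathbf b_t(\lambda)=2t^7\,(1,\ 0,\ t^{-1}+t^{-2}\lambda).$$

*There is a quadratic polynomial $q_t$ with coefficients $O(t^7)$ such that*

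$$\big|\,|\mathbf b_t(\lambda)|-q_t(\lambda)+\lambda^3\big|\le3(1+\lambda^4)/t.$$

*The vector $\mathbf b_t(\lambda)$ is within angle $|\lambda|/t^2$ of $\mathbf b_t(0)$, which is within angle $1/t$ of the $x$ axis.*

**Proof.** Expand $f(x)=\sqrt{1+x^2}$ about $1/t$, and let $q_t$ collect the terms of degree at most two in $2t^7f(t^{-1}+t^{-2}\lambda)$. We have $f'''(x)=-3x(1+x^2)^{-5/2}$ and $|f''''|\le3$. The cubic term is thus $-(1+t^{-2})^{-5/2}\lambda^3$, which differs from $-\lambda^3$ by at most $5|\lambda|^3/(2t^2)$. The remainder is at most $\lambda^4/(4t)$ in absolute value. The angle bounds hold because $\arctan$ is 1-Lipschitz. ∎

**Lemma 1.3.** *Let $\alpha$ be an $n$-qubit unit vector, $0<\eta<1/6$, and $\Gamma=\lceil\eta^{-2}\rceil+1$. There are a polynomial $q$ of degree at most two over $\mathbb F_2$ and a vector $\gamma$ of Gaussian integers with $|\gamma_x|\le\Gamma$ such that*

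$$\|\alpha-\eta2^{-n/2}D_q\mathsf H\gamma\|\le3\eta,\qquad D_q|x\rangle=(-1)^{q(x)}|x\rangle.$$

**Proof.** Among any four distinct points of $\mathbb F_2^n$, a product of two affine functions can be made one at a chosen point and zero at the others. So the values of a uniformly random $q$ are four-wise independent. For $\phi=\mathsf HD_q\alpha$ this gives $\mathbb E|\phi_x|^4\le3\cdot4^{-n}$.

Fix $q$ with $\sum_x|\phi_x|^4\le3\cdot2^{-n}$. Deleting the entries of modulus above $2^{-n/2}/\eta$ changes $\phi$ by at most $\sqrt3\,\eta$. Rounding the remaining real and imaginary parts to multiples of $\eta2^{-n/2}$ changes it by at most $\eta$. ∎

**The ground-state construction.**

**Theorem 2.** *In either setting, every target is cleanly represented by the unique ground state of an XYZ Hamiltonian with $O(S_\kappa)$ qubits, moderate weights and gap at least $1$. It is also cleanly represented by a 2L-QRBM with $O(S_\kappa)$ nodes and moderate weights.*

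We first establish two lemmas. The first permits many mediator qubits to be added at once, even when the operators coupled to them do not commute.

**Lemma 2.1.** *Let $H$ have a unique ground state $\psi$ and gap at least $1$. For $r=1,\dots,R$, let $\{\Pi_{r\lambda}\}_\lambda$ be orthogonal projectors summing to the identity. Let $\mathbf b_{r\lambda}\in\mathbb R^3$ have length in $[1,B]$ and lie within angle $\delta$ of a unit vector $\mathbf n_r$. Add a qubit for each $r$ and put*

$$G_r=\sum_\lambda\Pi_{r\lambda}\otimes\big(|\mathbf b_{r\lambda}|-\mathbf b_{r\lambda}\cdot\boldsymbol\sigma_r\big).$$

*Suppose that $\Delta$ is Hermitian and*

$$\zeta:=\|\Delta\|+2R\delta(1+\|H\|)+8R^3B\delta^4<1/2.$$

*Then $H'=H+\sum_rG_r+\Delta$ has a unique ground state and gap at least $1-2\zeta$. Its ground state has squared overlap at least $1-2\zeta$ with $\varphi=\psi\otimes\bigotimes_r|\mathbf n_r\rangle$.*

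**Proof.** Let $E_0$ be the ground energy of $H$ and $P_r=(1-\mathbf n_r\cdot\boldsymbol\sigma_r)/2$. Let $U_r$ rotate qubit $r$ from $\mathbf n_r$ to the direction of $\mathbf b_{r\lambda}$, controlled on $\Pi_{r\lambda}$. Then $\|U_r-1\|\le\delta$, and $\widetilde P_r=U_rP_rU_r^\dagger$ satisfies

$$P_r-2\delta\le\widetilde P_r\le G_r\le2B\widetilde P_r.$$

Hence

$$H'\ge E_0+1-|\varphi\rangle\langle\varphi|-\zeta.\tag{5}$$

The unit vector $\varphi'=U_1\cdots U_R\varphi$ is within $R\delta$ of $\varphi$. Since $\|[U_r,U_{r'}]\|\le2\delta^2$, moving $U_r$ to the far left changes $\varphi'$ by at most $2R\delta^2$. The resulting vector is annihilated by $\widetilde P_r$, because $P_r$ commutes with the other $U_{r'}$ and annihilates $\varphi$. Therefore $\langle\varphi'|G_r|\varphi'\rangle\le8R^2B\delta^4$, and the ground energy of $H'$ is at most $E_0+\zeta$. Both claims now follow from (5). ∎

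An *interpreter of size $g$* is a circuit of at most $g$ gates, each on at most four qubits. It acts on $k$ instruction qubits and at most $g$ data qubits as $\sum_z|z\rangle\langle z|\otimes U_z$, with $U_0=1$. One data qubit is a flag, and $\Pi_f$ projects it onto $|0\rangle$.

**Lemma 2.2.** *Given an interpreter and a program $z_0,\dots,z_{T-1}$, let*

$$\xi=\Pi_fU_{z_{T-1}}\cdots U_{z_0}|0\cdots0\rangle.$$

*Suppose $k=O(\kappa)$ and that $g,T,1/\|\xi\|,1/\eta$ are moderate. Then some XYZ Hamiltonian on $O(g+\kappa+\sqrt{Tk/\kappa})$ qubits, with moderate weights and gap at least $1$, has a unique ground state within $\eta$ of $\xi/\|\xi\|$ tensored with a product state.*

**Proof.** Put $S_0=g+\kappa+\sqrt{Tk/\kappa}$. Apply Lemma 1.1 to the program, and let $T$ now denote its padded length. The work space consists of the address, the $\mu=O(\kappa)$ memory qubits and the data.

*Step 1: one round.* Let $E=|0\rangle\langle0|+|0\rangle\langle1|$ be the erasure map. List the following operators as $V_1,\dots,V_\nu$:

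- $E$ on each memory qubit;
- the gates of the interpreter, with $z$ as its instruction register;
- gates that increase the address by one modulo $T$;
- $E$ on each memory qubit again.

The increment cyclically shifts $u$ if $v_{A-1}w_{C-1}=1$, then shifts $v$ if $w_{C-1}=1$, and then shifts $w$. This takes at most $2A+C$ swaps, each with at most two controls. So $\nu=O(S_0)$. Since $\|E\|=\sqrt2$, any product of distinct $V_d$ has norm at most $2^\mu$.

Let $\mathcal K$ be the subspace with a valid address and zero memory. Let $J:\mathcal K\to\ker\mathcal P$ be the isometry that writes the correct memory contents for each address. It is onto. On $\mathcal K$,

$$V_1\cdots V_\mu J=1,\qquad V_\nu\cdots V_{\mu+1}J=V,\tag{6}$$

where $V$ is the unitary

$$V\,|j\rangle|0\rangle|\phi\rangle=|j+1\bmod T\rangle|0\rangle\,U_{z_j}|\phi\rangle.$$

*Step 2: a cyclic clock.* Add clock qubits $0,\dots,\nu+1$, with $\pi_d=|1\rangle\langle1|_d$ and $\sigma_d^-=|0\rangle\langle1|_d$. Write a vector with exactly one excited clock qubit as $\psi=\sum_d|d\rangle\psi_d$. Let $\Pi=u_0v_0w_0$, which selects address zero. For a number $\Omega>0$, impose the relations

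$$\begin{aligned}\psi_{d-1}&=V_d\psi_d&&(1\le d\le\mu),\\ \psi_d&=V_d\psi_{d-1}&&(\mu<d\le\nu),\\ (1-\Pi)\psi_0&=(1-\Pi)\psi_\nu,\\ \Pi\,|1\rangle\langle1|_i\,\psi_0&=0&&(i\text{ a data qubit}),\\ \psi_{\nu+1}&=\Omega\,\Pi\,\Pi_f\psi_\nu.\end{aligned}\tag{7}$$

The first line runs backwards. Together with the table penalty at time $\mu$, it loads the memory.

To a relation $O\psi_d=O'\psi_{d'}$ associate the positive term

$$(\sigma_d^-O-\sigma_{d'}^-O')^\dagger(\sigma_d^-O-\sigma_{d'}^-O').$$

It acts on at most six qubits, and its expectation in $\psi$ is $\|O\psi_d-O'\psi_{d'}\|^2$. Let $H$ be the sum of these $O(S_0)$ terms, $\pi_\mu\mathcal P$ and $(\sum_d\pi_d-1)^2$. It commutes with $\sum_d\pi_d$ and is at least $1$ outside the one-excitation sector. We may therefore work in that sector.

Let $|\mathrm{in}\rangle\in\mathcal K$ have address zero and zero data, and put $\phi^*=\sum_{j<T}V^j|\mathrm{in}\rangle$. Set $\psi^*_\mu=J\phi^*$, and define the other components by the first, second and last lines of (7). By (6), $\psi_0^*=\phi^*$ and $\psi^*_\nu=V\phi^*$. The remaining relations then hold, so $H\psi^*=0$. Moreover,

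$$\psi^*_{\nu+1}=\Omega\,|j=0\rangle|0\rangle\,\xi.$$

The other components have total norm at most $2^\mu\sqrt{T(\nu+1)}$. A moderate $\Omega$ therefore puts the normalized $\psi^*$ within $\eta/2$ of $\xi/\|\xi\|$ tensored with a basis state.

*Step 3: the gap.* Let $\psi$ be any vector, not necessarily normalized, with $\langle\psi|H|\psi\rangle\le1$. Write $\approx$ for equality up to an error of moderate norm. Each relation in (7) holds up to error $1$. Since the nonzero eigenvalues of $\mathcal P$ are at least $1$, we have $\psi_\mu\approx J\phi$ for some $\phi\in\mathcal K$.

By (6) and the bound on products of the $V_d$, it follows that $\psi_0\approx\phi$ and $\psi_\nu\approx V\phi$. The fourth line of (7) gives $\Pi\phi\approx\beta|\mathrm{in}\rangle$ for a scalar $\beta$. The third then gives

$$\big(1-(1-\Pi)V\big)\phi\approx\beta|\mathrm{in}\rangle.$$

The contraction $(1-\Pi)V$ has vanishing $T$-th power. The operator on the left thus has an inverse of norm at most $T$, and $\phi\approx\beta\phi^*$. Using (7) once more gives $\psi\approx\beta\psi^*$.

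So every vector of energy at most $1$ lies within a moderate distance $\Lambda\ge1$ of the line spanned by $\psi^*$. By scaling, this line is the whole kernel and the gap is at least $\Lambda^{-2}$. Replace $H$ by $\Lambda^2H$.

*Step 4: reduction to pairwise interactions.* Suppose $H$ contains a term $F^3$ with $F$ Hermitian. In Lemma 2.1, use the spectral projectors of $F$ and the fields $\mathbf b_t(\lambda)$. By Lemma 1.2, $F^3+G_r$ equals

$$q_t(F)-2t^7X_r-(2t^6+2t^5F)Z_r$$

up to an error of norm at most $3(1+\|F\|^4)/t$. Let $\Delta$ cancel these errors. Here $\delta\le\max\|F\|/t^2$ and, for large $t$, $B=O(t^7)$. Hence $\zeta$ is at most a moderate quantity divided by $t$.

By (4), one such round replaces any moderate number of commuting products $F_1F_2F_3$, using four mediators each. The replacement is a linear combination of

$$1,\quad F_i,\quad F_iF_{i'},\quad F_iZ_r,\quad X_r,\quad Z_r.$$

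We apply this to two kinds of terms.

- The terms from (7) expand into $O(S_0)$ Pauli strings on at most six qubits. For a string on three or more qubits, take $F_1,F_2$ to be two of its factors and $F_3$ the rest. Every resulting string is shorter. Four rounds leave $O(S_0)$ strings on at most two qubits.
- For a table term $\pi_\mu u_a\ell^2$, where $\ell$ is an affine form, take $F_1=\pi_\mu u_a=F_1^2$ and $F_2=F_3=\ell$. Treat the terms containing $w_c$ in the same way. Apart from fields $X_r$, this leaves $O(S_0)$ products of at most three diagonal affine forms, including those from the first line of (3). Another round leaves products of at most two. These, like the clock penalty, need only $Z$ fields and $ZZ$ couplings.

*Step 5: removal of mixed couplings.* There remain $O(S_0)$ terms $\lambda PQ$ with $\lambda>0$, $P=\sigma_i^s$, $Q=\pm\sigma_{i'}^{s'}$, $i\ne i'$ and $s\ne s'$. Define $\rho>0$ by $\sqrt{t^2+\rho^2}=t+\sqrt2\lambda$. On the joint eigenspaces of $P$ and $Q$, use the field

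$$\mathbf b=(t+\rho P)\mathbf e_s+(t+\rho Q)\mathbf e_{s'}.$$

For large $t$ we have $\rho=O(\sqrt{\lambda t})<t$. Checking the four eigenspaces gives

$$|\mathbf b|=\sqrt2\,t+\lambda+\rho(P+Q)/\sqrt2-\lambda PQ.$$

Thus $\lambda PQ+G_r$ is exactly an XYZ Hamiltonian. Lemma 2.1 applies with $\Delta=0$, $B=O(t)$ and $\delta=O(\sqrt{\max\lambda/t})$. Now $\zeta$ is at most a moderate quantity divided by $\sqrt t$.

Steps 4 and 5 take a constant number of rounds and $O(S_0)$ mediators. In each round a moderate $t$ makes $\zeta$ a sufficiently small constant multiple of $\eta^2$. Doubling the Hamiltonian then restores a gap of at least $1$. All weights stay moderate, and the rounds together contribute trace distance at most $\eta/2$. ∎

**Proof of Theorem 2.** First replace the target $\alpha$ by the normalization $\alpha'$ of $\alpha+\beta|+\rangle^{\otimes n}$. Take $\beta=\pm\epsilon/4$, with the sign of $\operatorname{Re}\langle+^n|\alpha\rangle$. Then $\alpha'$ is within $\epsilon/4$ of $\alpha$, and $|\langle+^n|\alpha'\rangle|\ge\epsilon/5$. Let $\eta$ be a small constant multiple of $\epsilon^2$. We give a program for $\alpha'$ in each setting.

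*Setting (C).* Prepare the flag in a state proportional to $|0\rangle+\beta|1\rangle$. Run the given circuit if the flag is $0$, and $\mathsf H$ if it is $1$. A Hadamard gate on the flag followed by $\Pi_f$ leaves $\alpha'$ with amplitude bounded below by a constant. Decompose this circuit into $O(L)$ CNOT, Hadamard and phase gates. Round the angles to $O(\log(L/\eta))$ bits, for a total error of $\eta$.

Pad the data register to a power of two and add one spare qubit. An instruction contains a qubit index, an angle and three operation bits. The interpreter brings the indexed qubit to the first position by $O(n)$ controlled swaps: each index bit in turn exchanges the two halves of the current leading block. The operation bits control a Hadamard gate on that qubit, a swap with the spare, and a CNOT from the spare. Each angle bit controls one phase rotation. The interpreter then undoes the routing.

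A CNOT between two data qubits takes three instructions. Hence $T=O(L)$, $k=O(\log(1/\epsilon))$ and $g=O(n+k)$, where we used $\epsilon\le1/L$.

*Setting (A).* Apply Lemma 1.3 to $\alpha'$. The interpreter has three operations: $\mathsf H$, $D_q$, and a *step* specified by two binary angles $\vartheta,\vartheta'$. If the data label $x$ is zero, a step applies to the flag a unitary with

$$|0\rangle\mapsto e^{i\vartheta'}\cos\vartheta\,|0\rangle+\sin\vartheta\,|1\rangle.$$

It then decreases $x$ by one modulo $2^n$, whatever its value. Standard reversible arithmetic gives $g=O(n^2+k)$, with scratch qubits returned to zero.

The program consists of $\mathsf H$, then $2^n$ steps, then $\mathsf H$ and $D_q$. Step $j$ rotates the flag only in the component whose original label was $j$. Choose its angles so that $e^{i\vartheta'}\cos\vartheta$ is within $1/\Gamma$ of $\gamma_j/\Gamma$. This needs $k=O(\log(1/\epsilon))$ bits and gives $\|\eta\Gamma\xi-\alpha'\otimes|0\cdots0\rangle\|\le4\eta$.

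In both settings $Tk=O(\mathcal I)$. Lemma 2.2 gives an XYZ Hamiltonian $H$ on $N=O(S_\kappa)$ qubits whose ground state $\psi$ is within $\epsilon^2/50$ of $\alpha'$ tensored with a product state. This proves the first assertion.

Measuring the first $n$ qubits of $\psi$ in the $X$ basis gives $|+\rangle^{\otimes n}$ with probability at least $\epsilon^2/50$. So some product $\mathsf Z$ of $Z$ operators on the auxiliary qubits satisfies

$$|\langle+^N|\mathsf Z|\psi\rangle|^2\ge2^{-N}\epsilon^2/50.$$

Conjugation by $\mathsf Z$ only changes signs of weights. Take $M=0$ and $\mathcal H_{RBM}=-\tau\mathsf ZH\mathsf Z$. Since the gap is at least $1$, some $\tau=O(N+\log(1/\epsilon))$ puts the trial state within $\epsilon/4$ of $\mathsf Z\psi$. An uncoupled hidden node can be added if $M\ge1$ is required. ∎

**The bipartite construction.**

**Theorem 3.** *In setting (A), every target is cleanly represented by a bipartite 2L-QRBM with $O(S_\kappa)$ nodes and moderate weights.*

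**Proof.** For a bipartite machine,

$$\Phi\propto\sum_{h\in\{0,1\}^M}e^{m(h)}\bigotimes_{i=1}^Ne^{\mathbf b_i(h)\cdot\boldsymbol\sigma}|+\rangle.\tag{8}$$

Here $m(h)$ and the $z$ components of the fields are arbitrary real affine forms in $h$. The $x$ and $y$ components are arbitrary constants.

*Step 1: the hidden layer.* Apply Lemma 1.3 with $\eta=\epsilon/5$. Apply Lemma 1.1 to the list

$$z_{2x'}=\Gamma+\operatorname{Re}\gamma_{x'},\qquad z_{2x'+1}=\Gamma+\operatorname{Im}\gamma_{x'},\qquad 0\le x'<2^n.$$

The hidden bits are the table variables, two $n$-bit strings $x,x'$, two bits $s,e$, an $O(\log n)$-bit integer $f$, and one bit $g$ for each quadratic monomial $h'h''$ of $q(x)+x\cdot x'$. Let $\Sigma$ be the integer sum of the monomials of that polynomial, with each quadratic monomial replaced by its bit $g$. Define

$$\begin{aligned}\mathcal E={}&\mathcal P+\Big(2x'+s-AC\sum_a a\,u_a-C\sum_b b\,v_b-\sum_c c\,w_c\Big)^2\\&+\sum_g\big(h'h''-2g(h'+h'')+3g\big)+(\Sigma-2f-e)^2.\end{aligned}$$

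Each summand over $g$ is Rosenberg's nonnegative penalty [20], which vanishes exactly when $g=h'h''$. So $\mathcal E$ takes nonnegative integer values and has exactly one zero for each triple $(x,x',s)$. At that zero, $z=z_{2x'+s}$ and $e\equiv q(x)+x\cdot x'\pmod2$.

Put $F(h)=(1-2e)(1-2s+i)(z-\Gamma)$. Then

$$\sum_{h:\,\mathcal E(h)=0}F(h)|x\rangle=(1+i)\,2^{n/2}D_q\mathsf H\gamma.\tag{9}$$

This vector has norm at least $1$, and its normalization is within $3\eta$ of $\alpha$.

We have $M=O(S_\kappa)$. Choose a moderate $\tau$ with $2^Me^{-\tau}\max|F|\le\eta$. By (4),

$$\tau\mathcal E=\mathcal E_2+\sum_{r=1}^R\ell_r^3,\qquad R=O(S_\kappa),$$

where $\mathcal E_2$ is quadratic, the $\ell_r$ are affine, and all coefficients are moderate.

*Step 2: four kinds of visible nodes.* With $r=|\mathbf b|$,

$$e^{\mathbf b\cdot\boldsymbol\sigma}|+\rangle=\Big(\cosh r+b_x\frac{\sinh r}{r}\Big)|+\rangle+(b_z-ib_y)\frac{\sinh r}{r}|-\rangle.\tag{10}$$

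Let $|\ell|\le\Lambda$, $\Lambda\ge1$, $\beta\in\{0,1\}$ and $t\ge\Lambda^8$. In the following table, each error has norm $O(\Lambda^4/\sqrt t)$.

| Node | Field $\mathbf b$ | Resulting vector |
|---|---|---|
| output | $(0,0,t(1-2x_i))$ | $2^{-1/2}e^t(\lvert x_i\rangle+\text{error})$ |
| factor | $(-t,-\beta,\ell)$ | $\frac{e^t}{2t}((\ell+i\beta)\lvert-\rangle+\text{error})$ |
| cube | $\mathbf b_t(\ell)$ | $e^{q_t(\ell)-\ell^3}(\lvert+\rangle+\text{error})$ |
| square | $(t,0,\sqrt{2t}\,\ell)$ | $e^{t+\ell^2}(\lvert+\rangle+\text{error})$ |

The first row is immediate. In the second, $r=t+O(\Lambda^2/t)$, and the coefficient of $|+\rangle$ is $e^{-r}+(r-t)\sinh r/r$. For the last two rows, (10) equals $e^r(|+\rangle+O(\vartheta))$ when $\mathbf b$ makes angle $\vartheta$ with the $x$ axis. The third row then follows from Lemma 1.2, and the fourth from $r=t+\ell^2+O(\Lambda^4/t)$.

*Step 3: assembly.* Use $n$ output nodes, three factor nodes for $F$, and one cube node for each $\ell_r$. Fix a large moderate $t$ for these nodes. The quadratic polynomial

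$$Q=-\mathcal E_2-\sum_rq_t(\ell_r)$$

then has moderate coefficients. Add a moderate multiple of $\sum_j(h_j^2-h_j)$, which vanishes on bits, to make its quadratic part positive semidefinite. This writes $Q$ as an affine form plus $M$ squares of linear forms with moderate coefficients. Take the affine form as $m(h)$. Realize the squares by $M$ square nodes, with a larger moderate value of $t$.

Up to a positive factor independent of $h$, the summand in (8) is now

$$e^{-\tau\mathcal E(h)}\big(F(h)|x\rangle|\chi\rangle+\text{error}\big),$$

where $\chi$ is a fixed product of states $|\pm\rangle$. Only the three factor nodes have limiting vectors whose norm can exceed $1$. So the error of the tensor product is at most a moderate multiple of the largest single-node error. Since $2^n=L$ is moderate, both values of $t$ can be chosen to make it at most $\eta2^{-2n-2}$.

We have $\sum_he^{-\tau\mathcal E(h)}\le2^{2n+1}+1$, so these errors total at most $\eta$. The main terms with $\mathcal E>0$ total at most $\eta$ as well. By (9), the trial state is within $5\eta=\epsilon$ of $\alpha\otimes\chi$. Finally, $N=n+3+R+M=O(S_\kappa)$. ∎

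**The lower bounds.**

**Theorem 4.** *Fix $c_0>0$. In either setting, suppose every target has a representation of size at most $S$.*

- *(a) If the representations are unique ground states of 2-local qubit Hamiltonians, then $S=\Omega(n+\mathcal I^{1/3})$.*
- *(b) If they are 2L-QRBMs with $p\ge2^{-2^{c_0S}}$, then $S=\Omega(n+\mathcal I^{1/3})$.*
- *(c) If they are 2L-QRBMs, or unique ground states of 2-local Hamiltonians with gap at least $1$, and the weights are at most $2^{c_0\kappa}$ with $\kappa\ge\log(L/\epsilon)$, then $S=\Omega(n+\sqrt{\mathcal I/\kappa})$.*

**Proof.** Clearly $S\ge n$, and we may assume that $L$ is large.

*Step 1: many separated targets.* Every $m$-qubit state can be prepared with $O(2^m)$ one- and two-qubit gates [21]. So for some $m\le n$ with $2^m=\Theta(L)$, all states of the first $m$ qubits, padded with zeros, are targets. A trace-distance ball of radius $\delta$ among these states has Haar measure $\delta^{2(2^m-1)}$. A maximal set $\mathcal F$ of them with pairwise distances greater than $5\epsilon$ therefore satisfies

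$$\log|\mathcal F|\ge2(2^m-1)\log\frac1{5\epsilon}=\Omega(\mathcal I).$$

*Step 2: counting.* There are at most $(S+1)^2$ choices of $(N,M)$. For each choice, we will construct a $2^m\times2^m$ matrix $Q$ whose entries are polynomials of degree at most $d$ in $P=O(S^2)$ real variables. Every member of $\mathcal F$ represented with that choice will be within $2\epsilon$ of a density matrix $Q/\operatorname{tr}Q$, evaluated at a point with $\operatorname{tr}Q>0$.

Put $\eta=\epsilon4^{-m}$ and consider the polynomials

$$\operatorname{Re}Q_{xy}-j\eta\operatorname{tr}Q,\qquad\operatorname{Im}Q_{xy}-j\eta\operatorname{tr}Q,\qquad j\in\mathbb Z,\ |j|\le\lceil1/\eta\rceil.$$

There are $R=O(16^m/\epsilon)$ of them. If two such points give the same signs, their density matrices differ entrywise by at most $\sqrt2\eta$, hence by at most $\epsilon$ in trace distance. Distinct members of $\mathcal F$ therefore give distinct sign patterns.

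Warren's theorem, in the form that allows zero signs [18, 19], bounds the number of sign patterns of $R\ge P$ real polynomials of degree at most $d$ in $P$ variables by $(8edR/P)^P$. Repeating polynomials if necessary gives the bound $(8edR)^P$ for every $R$. Thus

$$\mathcal I=O\big(S^2\,(m+\log(1/\epsilon)+\log d)\big).\tag{11}$$

It remains to construct $Q$. Write $\operatorname{Tr}'$ for the trace over all but the first $m$ qubits.

*Case (a).* Take the Pauli coefficients of $H$ and a number $\lambda$ as variables, and put

$$Q=\operatorname{Tr}'\operatorname{adj}(H-\lambda).$$

When $\lambda$ is the simple lowest eigenvalue, the adjugate is a positive multiple of the ground-state projector. Here $d\le2^S$.

*Case (b).* Let $e_k(x)=\sum_{j\le k}x^j/j!$. We use the estimate of Cody, Meinardus and Varga [22],

$$0\le1/e_k(x)-e^{-x}\le2^{-k}\qquad(x\ge0).$$

To check it, note that for $j>k$ the coefficient of $x^j/j!$ in $e^xe_k(x)$ is $\sum_{i\le k}\binom ji\ge2^k$. Hence $e^xe_k(x)\ge2^k(e^x-e_k(x))$. Now put

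$$\Phi'=\langle+|^{\otimes M}\operatorname{adj}\big(e_k(\lambda-\mathcal H_{RBM})\big)|+\rangle^{\otimes(N+M)},\qquad Q=\operatorname{Tr}'|\Phi'\rangle\langle\Phi'|.$$

Let $\lambda$ be the largest eigenvalue of $\mathcal H_{RBM}$. Then a positive multiple of $\Phi'$ is within $2^{-k}$ of $e^{-\lambda}\Phi$, which has norm $\sqrt p$. It suffices to take $k=\lceil2^{c_0S}+\log(1/\epsilon)\rceil$, and $d\le2k2^S$.

In both cases (11) gives $\mathcal I=O(S^2(S+\log(1/\epsilon)))$. Our assumption $\log(1/\epsilon)\le\sqrt L$ implies $\log(1/\epsilon)\le\mathcal I^{1/3}$. Therefore $S=\Omega(\mathcal I^{1/3})$.

*Case (c).* Since $\mathcal I/\kappa\le L$, we may assume $S\le L$. All the Hamiltonians then have norm at most $\Lambda-1$ for a moderate $\Lambda$.

For a machine, $\|\Phi\|\ge e^{-\Lambda}$. Replacing the exponential by its Taylor polynomial of degree $O(\Lambda+\log(1/\epsilon))$ gives a vector $\Phi'$ with $\|\Phi'-\Phi\|\le\epsilon\|\Phi\|$. Take $Q=\operatorname{Tr}'|\Phi'\rangle\langle\Phi'|$.

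For a gapped Hamiltonian, take $Q=\operatorname{Tr}'(\Lambda-H)^k$. The excited states have relative weight at most $2^Se^{-k/(2\Lambda)}$, which is at most $\epsilon$ for a moderate $k$.

In either case $d$ is moderate, and (11) gives $\mathcal I=O(S^2\kappa)$. ∎

**Proof of Theorem 1.** Theorem 4 gives all the lower bounds. For the upper bounds, note that $\log(L/\epsilon)=O(\mathcal I^{1/3})$, and that $n^2=O(\mathcal I^{1/3})$ in setting (A).

For part 3, the assumption $\kappa\le\mathcal I^{1/3}$ gives $S_\kappa=O(n+\sqrt{\mathcal I/\kappa})$, so Theorems 2 and 3 apply directly.

For parts 1 and 2, take $\kappa=\max\{\log(L/\epsilon),\mathcal I^{1/3}\}$, so that $S_\kappa=O(n+\mathcal I^{1/3})$. Add uncoupled nodes to a machine, if necessary, until $S\ge\kappa$. Its weights are then $2^{O(S)}$, and (2) gives $p\ge2^{-2^{c_0S}}$. ∎
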